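# Strong convergence from finite-dimensional sections for mixed equilibrium problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms that seek a common solution of a mixed equilibrium problem and a fixed point problem in a separable Hilbert space, and that see the data only through adaptively chosen finite-dimensional (Galerkin) sections. The bifunction is monotone, convex in its second variable and Lipschitz on bounded sets. The operator is inverse-strongly monotone and the mapping is strictly pseudo-contractive. For an arbitrary set $M$ of feasible points, we determine when a deterministic algorithm of this kind can converge strongly on all uniquely solvable problems with solution in $M$. For bounded $M$, this is possible if and only if the points at which the weak and norm topologies of $M$ differ lie in a $\sigma$-compact set. Such an algorithm can find the minimum norm solution of every problem if and only if the feasible set is boundedly compact. Otherwise, even weak convergence to some solution cannot be guaranteed. A Galerkin version of an iteration of Yao, Liou and Kang converges strongly whenever its target lies in a prescribed $\sigma$-compact set. When the feasible set is the whole infinite-dimensional space, randomized linear measurements do not give convergence on all uniquely solvable problems either.

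**MSC:** 47J25; 47H09; 65J15; 65J20

**Keywords:** mixed equilibrium problem; fixed point problem; Galerkin method; strong convergence; minimum norm solution

## 1 Introduction

Throughout, $H$ is a separable, infinite-dimensional real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_D$ for the metric projection onto a closed convex set $D$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the mixed equilibrium problem asks for $z\in C$ with
$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Let $\Omega$ be the set of solutions of (1.1) that are also fixed points of a mapping $S:C\to C$.

Building on Takahashi and Takahashi [15], Yao, Liou and Kang [19] studied the iteration
$$\begin{cases}F(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-\alpha_nu_n-(1-\alpha_n)x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)(\gamma z_n+(1-\gamma)Sz_n),\end{cases}\tag{1.2}$$
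with $u_n\to u$. They proved strong convergence to $P_\Omega u$, which is the minimum norm solution when $u=0$. As in [6, 20], the perturbations $u_n$ are meant to account for inexact computation.

Strong convergence differs from weak convergence only in infinite dimensions, and there the unavoidable source of inexactness is discretization. A Galerkin computation sees $F$, $P_EA$ and $P_ES$ on a finite-dimensional subspace $E$. Results on inexact iterations, such as [9, 11], assume bounds on the norms of the errors, and so does the computability analysis of Neumann [12]. Galerkin data supply no such bounds. We therefore ask:

*When can strong convergence be obtained from finite-dimensional sections alone?*

For strongly monotone problems, Galerkin iterations converge; see [8]. For monotone operator equations, one can couple regularization with discretization if the approximation rate of the solution is known [1]. On the negative side, Seidman [14] showed that one particular method, least squares projection, can diverge for exact data. Bakushinskii [2] showed that ill-posed linear equations cannot be regularized against arbitrary noise of unknown size. The closest result is that of Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [3], by which no single limit of algorithms reading matrix entries solves all bounded invertible linear systems. Their operators need not be monotone, and for invertible positive operators Galerkin's method does converge. These results leave open whether adaptive meshes, regularization or postprocessing could make a method such as (1.2) converge on every monotone problem.

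For $M\subset H$ and $p\in H$, put
$$\omega_M(p)=\sup\Bigl\{\limsup_{k\to\infty}\|y_k-p\|:\ y_k\in M\setminus\{p\},\ \frac{y_k-p}{\|y_k-p\|}\rightharpoonup0\Bigr\},\tag{1.3}$$
with $\sup\emptyset=0$. For bounded $M$, we have $\omega_M(p)=0$ exactly when every sequence in $M$ that tends weakly to $p$ does so in norm.

Under the assumptions of Section 2, our main result (Theorem 3.1) is the following criterion. A deterministic algorithm using sections can converge strongly on all uniquely solvable problems with solution in $M$ if and only if
$$\{p\in M:\omega_M(p)>0\}\ \text{ lies in a $\sigma$-compact subset of }H.\tag{1.4}$$
No regularity of $M$ or of the algorithm is assumed. In this sense the two classical sources of norm convergence, compactness [16] and the Radon-Riesz phenomenon, are the only ones. For example, a sphere satisfies (1.4), whereas a ball and a union of two concentric spheres do not. A linear subspace satisfies (1.4) only if it lies in a $\sigma$-compact set.

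We also prove that a Galerkin version of (1.2) converges when $P_\Omega u$ lies in a prescribed $\sigma$-compact set (Theorem 3.3). Its mesh condition is of the type found in [1]. The new point is the converse: when $C=H$, every deterministic algorithm that solves the well-posed quadratic problems carries a hidden smoothness assumption of this kind (Corollary 3.5). Theorem 3.4 treats randomized measurements for $C=H$, and Corollary 3.6 treats minimum norm solutions and weak convergence.

Changing a problem repeatedly in places the algorithm has not inspected is a standard idea [3, 17]. Extracting a $\sigma$-compact set from countably many responses of a strategy recalls the game argument of Kechris [10]. The work here lies in making these changes while keeping positivity, a prescribed solution and uniqueness.

## 2 Preliminaries

We assume that $F$ satisfies the following conditions:

(H1) $F(x,x)=0$ for $x\in C$;

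(H2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(H3) $F(x,\cdot)$ is convex for $x\in C$;

(H4) $F$ is Lipschitz on bounded subsets of $C\times C$.

Condition (H4) is stronger than the semicontinuity assumed in [19]. It is needed only for the positive results, and its constants need not be known.

The operator $A$ is inverse-strongly monotone with a known constant. After multiplying $F$ and $A$ by that constant, we may assume
$$\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
The mapping $S$ is $\kappa$-strictly pseudo-contractive with a known $\kappa\in[0,1)$. Equivalently,
$$\langle(I-S)x-(I-S)y,x-y\rangle\ge\tfrac{1-\kappa}2\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$
Then $\gamma I+(1-\gamma)S$ is nonexpansive for $\gamma\in[\kappa,1)$ [21]. A *problem* is such a triple $(F,A,S)$ with $\Omega\ne\emptyset$.

The *section* of a problem on a finite-dimensional subspace $E$ consists of the restriction of $F$ to $(C\cap E)^2$ and the restrictions of $P_EA$ and $P_ES$ to $C\cap E$.

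A *discrete algorithm* starts from a finite-dimensional subspace $E_1$. At step $n$ it receives the section on $E_n$, outputs a point $x_n\in H$, and chooses a finite-dimensional subspace $E_{n+1}\supset E_n$. Its rules are deterministic but otherwise arbitrary, and they may use complete knowledge of $C$. By induction we have the following property.

(P) If a second problem has the same section as a given one on a subspace containing $E_n$, then the algorithm produces the same $x_1,\dots,x_n$ on both.

For self-adjoint $B$ with $0\le B\le I$ and $p\in C$, the *quadratic problem* $[B,p]$ has $F=0$, $S=I$ and $Ax=B(x-p)$. Taking $y=p$ in (1.1) shows that its solution set is $C\cap(p+\ker B)$. We call it *well posed* if $B\ge\varepsilon I$ for some $\varepsilon>0$. When $C=H$, it has the same solutions and carries the same sectional information as the fixed point problem for the nonexpansive mapping $I-A$.

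**Lemma 2.1** [5, 7] *Let $D\subset C$ be nonempty, closed and convex, let $\lambda>0$ and let $w\in H$. There is a unique $z\in D$ with $F(z,y)+\lambda^{-1}\langle y-z,z-w\rangle\ge0$ for all $y\in D$.*

**Lemma 2.2** [18] *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

The next lemma is a form of Minty's argument.

**Lemma 2.3** *Given a problem, put $G(x,y)=F(x,y)+\langle Ax+x-Sx,y-x\rangle$. Then $G$ satisfies* (H1)-(H4), *and*
$$\Omega=\{x\in C:G(x,y)\ge0\ \forall y\in C\}=\{x\in C:G(y,x)\le0\ \forall y\in C\}.$$
*In particular, $\Omega$ is closed and convex.*

*Proof* The properties of $G$ are immediate, as is the inclusion of each set in the next. Let $x$ belong to the third set, let $y\in C$ and put $y_t=x+t(y-x)$. Then
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,x)\le tG(y_t,y).$$
Dividing by $t$ and letting $t\downarrow0$ gives $G(x,y)\ge0$. For $q\in\Omega$, monotonicity gives $F(x,q)+\langle Ax,q-x\rangle\le0$. Hence $0\le G(x,q)\le-\frac{1-\kappa}2\|x-Sx\|^2$. Thus $x=Sx$ and $x\in\Omega$. □

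If $N$ and $X$ are finite-dimensional subspaces of a Hilbert space with $N\cap X=\{0\}$, let $\pi_{N,X}$ be the linear projection onto $N$ that vanishes on $X$ and on $(N+X)^\perp$.

**Lemma 2.4** *Let $\pi=\pi_{N,X}$.*

(i) *$\operatorname{dist}(\pi v,X)\le\|v\|$ for every $v$.*

(ii) *If $0\le Q\le I$ and $\|Q^{1/2}\pi\|\le\delta\le1$, then $\|(I-\pi)^*Q(I-\pi)-Q\|\le3\delta$.*

*Proof* For (i), note that $\pi v-P_{N+X}v\in X$. For (ii), the difference equals $\pi^*Q\pi-\pi^*Q-Q\pi$, whose norm is at most $\delta^2+2\delta$. □

The last lemma uses the usual reduction of adaptive Gaussian measurements [17].

**Lemma 2.5** *Let $g$ be a centered Gaussian vector in $H$ with injective covariance $\Gamma$. For $h\in H$, observe $\zeta_i=\langle g+h,f_i\rangle$, $1\le i\le m$. Here $f_i\in H$ is a measurable function of $\zeta_1,\dots,\zeta_{i-1}$ and of a random seed independent of $g$. If $h_l\rightharpoonup h$, then the corresponding joint laws of the seed and $(\zeta_1,\dots,\zeta_m)$ converge in total variation to the law for $h$.*

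*Proof* By dominated convergence we may fix the seed. Apply the Gram-Schmidt process in the inner product $\langle\Gamma\cdot,\cdot\rangle$. Whenever $f_i$ depends linearly on its predecessors, use instead the first basis vector outside their span. The original observations are functions of the new ones, so we may assume $\langle\Gamma f_i,f_j\rangle=\delta_{ij}$.

By induction, the conditional law of $g$ given the first $i-1$ observations is Gaussian, with mean $\sum_{j<i}\langle g,f_j\rangle\Gamma f_j$ and covariance $\Gamma-\sum_{j<i}\Gamma f_j\otimes\Gamma f_j$. So $\langle g,f_i\rangle$ is conditionally standard normal. The observations therefore have the density
$$\prod_{i=1}^m\varphi\bigl(\zeta_i-\langle h,f_i(\zeta_1,\dots,\zeta_{i-1})\rangle\bigr),$$
where $\varphi$ is the standard normal density. Weak convergence of $h_l$ gives pointwise convergence of these densities, and Scheffé's lemma [13] applies. □

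## 3 Main results

We begin with the criterion and the error bounds behind it.

**Theorem 3.1** *Let $M$ be a nonempty subset of $C$.*

(a) *Suppose that a discrete algorithm converges strongly to the solution of every well-posed quadratic problem with solution in $M$. Then there is a $\sigma$-compact linear subspace $\Sigma\subset H$ with the following property. For every $p\in C\setminus\Sigma$, there is a quadratic problem $[B,p]$, with $B$ compact and injective, on which*
$$\limsup_{n\to\infty}\|x_n-p\|\ge\omega_M(p).$$

(b) *For every $\sigma$-compact set $\Sigma\subset H$, there is a discrete algorithm satisfying the hypothesis of* (a) *such that, on every problem with a unique solution $p\in M$,*
$$\limsup_{n\to\infty}\|x_n-p\|\le\omega_M(p),\qquad\text{and}\qquad x_n\to p\ \text{ if }p\in\Sigma.$$

(c) *Some discrete algorithm converges strongly to the solution of every uniquely solvable problem with solution in $M$ if and only if* (1.4) *holds.*

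Part (a) rests on the following proposition, which lets us steer the outputs of an algorithm while the solution set stays prescribed.

**Proposition 3.2** *Let $\emptyset\ne M\subset C$, and let $|\cdot|$ be a norm on $H$ with $|\cdot|\le\|\cdot\|$. Suppose that a discrete algorithm satisfies $|x_n-y|\to0$ on every well-posed problem $[B,y]$ with $y\in M$. Then there are finite-dimensional subspaces $H_1\subset H_2\subset\cdots$ of $H$ with the following property.*

*Let $p_1,\dots,p_d\in C$ satisfy*
$$\limsup_{k\to\infty}k\,m_k=\infty,\qquad m_k=\min\Bigl\{\operatorname{dist}\Bigl(\sum_it_ip_i,H_k\Bigr):\sum_it_i^2=1\Bigr\},\tag{3.1}$$
*and let $Z$ be their affine hull. For $j\ge1$, let $Y_j\subset M$ and $z_j\in Z$ satisfy $\omega_{Y_j}(z_j)>0$. Then there is a quadratic problem $[B,p_1]$, with $B$ compact and $p_1+\ker B=Z$, on which $|x_{n_j}-y_j|\to0$ for some $n_j\to\infty$ and $y_j\in Y_j$.*

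*Proof* Put $\hat H=H\oplus\mathbb R$, $e=(0,1)$, $\hat x=x+e$ and $\hat E=E\oplus\mathbb Re$. For a positive semidefinite operator $Q$ on $\hat H$, set $A_Qx=P_HQ\hat x$. If $Q\hat y\in\mathbb Re$, then
$$A_Qx=B(x-y),\qquad B=P_HQ|_H.\tag{3.2}$$
Write $Q\sim_EQ'$ if the compressions of $Q$ and $Q'$ to $\hat E$ differ by a multiple of $e\otimes e$. In that case $P_EA_Q=P_EA_{Q'}$ on $E$. This equivalence relation is preserved under norm limits and on passing to subspaces of $E$.

*Step 1: a countable family of trial problems.* A *state* is a pair $s=(E,R)$, where $E\subset H$ is a finite-dimensional subspace and $R$ is a positive definite operator on $\hat E$. An operator $Q$ *extends* $s$ if its compression to $\hat E$ is $R$.

Fix a countable dense subset $M_0$ of $M$, and increasing finite-dimensional subspaces $V_m$ with dense union in $H$. A *label* is a quadruple $\ell=(s,y,m,j)$, where $s=(E,R)$ is a state, $y\in M_0$ and $m,j\ge1$. Put $L=E+\mathbb Ry+V_m$ and
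$$\mathcal K_\ell=\{Q:\ 0\le Q\le\tfrac12I,\ Q=QP_{\hat L},\ Q\text{ extends }s,\ Q\hat y=0\}.$$
This set is compact, and possibly empty. For each $k\ge2$, fix a finite $k^{-2}$-net $\mathcal N_{\ell,k}\subset\mathcal K_\ell$. To each $Q'\in\mathcal N_{\ell,k}$ associate the *trial operator*
$$Q^\circ=Q'+k^{-2}\Pi,\qquad\Pi=I-P_{\hat E+\mathbb R\hat y}+e\otimes e.\tag{3.3}$$
Since $e\in\hat E$, the operator $\Pi$ is an orthogonal projection. Thus $0\le Q^\circ\le I$. Moreover, $Q^\circ\hat y=k^{-2}e$ and $Q^\circ\sim_EQ'$.

The operator $Q^\circ$ is injective. Indeed, if $\langle Q^\circ v,v\rangle=0$, then $v=w+t\hat y$ with $w\in\hat E$, and $0=\langle Q'v,v\rangle=\langle Rw,w\rangle$. Hence $w=0$ and $t=\langle v,e\rangle=0$. Being a finite-rank perturbation of $k^{-2}I$, the operator $Q^\circ$ is therefore invertible. By (3.2), it defines a well-posed quadratic problem with solution $y$.

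Run the algorithm on this problem, and let $n\ge j$ be the first such index with
$$|x_n-y|<1/j.\tag{3.4}$$
Put $E^+=E+E_n$, and let $R^+$ be the compression of $Q^\circ$ to $\hat E^+$. We call the state $(E^+,R^+)$ the *successor* determined by $(\ell,k,Q')$.

Let $\mathcal S$ be the smallest family that contains the states $(\{0\},1/i)$, $i\ge1$, and is closed under taking successors. It is countable. Enumerate the labels whose state lies in $\mathcal S$ as $\ell_1,\ell_2,\dots$. Let $H_k$ be the sum of all spaces $E^+$ determined by triples $(\ell_i,k',Q')$ with $i\le k$, $2\le k'\le k$ and $Q'\in\mathcal N_{\ell_i,k'}$. There are finitely many such triples, so $H_k$ is finite-dimensional. It does not depend on the points $p_i$ or the sets $Y_j$.

*Step 2: one modification.* Now let $p_i$ and $Y_j$ be given. Put $N=\operatorname{span}\{\hat p_1,\dots,\hat p_d\}$ and
$$\mu_k=\min\{\operatorname{dist}(v,\hat H_k):v\in N,\ \|v\|=1\}.$$
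By (3.1), the $p_i$ are linearly independent, $e\notin N$, and $\limsup k\mu_k=\infty$.

Call a pair $(s,Q)$ *good* if $s=(E,R)\in\mathcal S$, the operator $Q\ge0$ has finite rank and extends $s$, $\|Q\|<1/2$, and $Q$ vanishes on $N$. For a good pair we have $N\cap\hat E=\{0\}$.

*Claim.* Let $(s,Q)$ be good, and let $j\ge1$, $\psi\in N^\perp$ and $\varepsilon>0$. There is a good pair $(s^+,Q^+)$ such that

1. $s^+$ is a successor for a label $(s,y,m,j)$ with $\operatorname{dist}(y,Y_j)<1/j$;
2. $Q^+\sim_EQ$, $\|Q^+-Q\|<\varepsilon$ and $\psi\in\operatorname{ran}Q^+$.

To prove the claim, fix $\delta>0$ with $9\delta<\min\{\varepsilon,\frac12-\|Q\|\}$.

First we make $Q$ vanish at a target point. Choose $y^i\in Y_j\setminus\{z_j\}$ with $d_i=(y^i-z_j)/\|y^i-z_j\|\rightharpoonup0$. Since $Q$ has finite rank, $Q^{1/2}d_i\to0$. Also $\operatorname{dist}(d_i,\hat E+N)\to1$. As $\hat z_j\in N$, the inequality
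$$\|Q^{1/2}\hat y\|<\delta\operatorname{dist}(\hat y,\hat E+N)\tag{3.5}$$
holds at $y=y^i$ for large $i$. By continuity it holds at some $y\in M_0$ with $\operatorname{dist}(y,Y_j)<1/j$. Fix this $y$.

Put $N'=N+\mathbb R\hat y$. By (3.5), $N'\cap\hat E=\{0\}$, so $\pi=\pi_{N',\hat E}$ is defined. If $\pi v\in t\hat y+N$, Lemma 2.4(i) gives $|t|\operatorname{dist}(\hat y,\hat E+N)\le\|v\|$. Hence $\|Q^{1/2}\pi\|\le\delta$.

Let $P_m$ be the orthogonal projection onto $\hat L_m$, where $L_m=E+\mathbb Ry+V_m$. Since $\pi$ and $Q$ have finite rank, $\pi P_m\to\pi$ and $P_mQP_m\to Q$ in norm. For large $m$ we can therefore define
$$\pi_m=(\pi P_m|_{N'})^{-1}\pi P_m,\qquad U_m=P_m(I-\pi_m).$$
Then $\pi_m\to\pi$ in norm. The operator $U_m$ is the identity on $\hat E$ and vanishes on $N'$ and on $\hat L_m^\perp$. Moreover, $U_m^*QU_m\to(I-\pi)^*Q(I-\pi)$. By Lemma 2.4(ii), we can fix $m$ so that $\tilde Q=U_m^*QU_m$ satisfies
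$$\|\tilde Q-Q\|\le4\delta,\qquad\tilde Q|_N=0,\qquad\tilde Q\in\mathcal K_\ell,\quad\ell=(s,y,m,j).$$

Next we choose a trial problem. Take $k\ge2$, at least as large as the index of $\ell$, with $k\mu_k\ge2/\delta$. Since $\mu_k\le1$, we also have $2k^{-2}\le\delta$. Pick $Q'\in\mathcal N_{\ell,k}$ with $\|Q'-\tilde Q\|\le k^{-2}$. Let $s^+=(E^+,R^+)$ be the resulting successor. By construction, $E^+\subset H_k$. With $\Pi$ as in (3.3), the finite-rank operator
$$Q''=Q'+k^{-2}P_{\hat E^+}\Pi P_{\hat E^+}$$
extends $s^+$, and satisfies $0\le Q''\le I$ and $\|Q''-\tilde Q\|\le2k^{-2}$. In particular, $\langle Q''v,v\rangle\le2k^{-2}\|v\|^2$ for $v\in N$.

Now we restore the prescribed solutions without changing the compression to $\hat E^+$. Since $\mu_k>0$, the projection $\pi'=\pi_{N,\hat E^+}$ is defined, and Lemma 2.4(i) gives $\|\pi'\|\le1/\mu_k$. Consequently
$$\|(Q'')^{1/2}\pi'\|\le\frac{\sqrt2}{k\mu_k}\le\delta.$$
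The operator $\bar Q=(I-\pi')^*Q''(I-\pi')$ extends $s^+$ and vanishes on $N$. By Lemma 2.4(ii), $\|\bar Q-Q\|\le3\delta+\delta+4\delta=8\delta$.

Finally, choose $w\in\hat E^+$ with $R^+w=P_{\hat E^+}\psi$. Then $\xi=\psi-\bar Qw$ is orthogonal to $\hat E^++N$. Put $Q^+=\bar Q+c\,\xi\otimes\xi$, where $c>0$ and $c\|\xi\|^2\le\delta$. Its kernel is $\ker\bar Q\cap\xi^\perp$, so its range contains $\xi+\bar Qw=\psi$. The pair $(s^+,Q^+)$ is good and $\|Q^+-Q\|\le9\delta$. Since $Q^+$ and the trial operator $Q^\circ$ have the same compression to $\hat E^+$, we have $Q^+\sim_EQ^\circ\sim_EQ$. This proves the claim.

*Step 3: passage to the limit.* Put $\xi_0=P_{N^\perp}e\ne0$. A suitable small positive multiple $Q_0$ of $\xi_0\otimes\xi_0$ forms a good pair with one of the states $(\{0\},1/i)$.

Let $\{\psi_j\}$ be a sequence in $N^\perp$ all of whose tails are dense in $N^\perp$. Apply the claim successively with $j=1,2,\dots$ and $\psi=\psi_j$. This gives good pairs $(s_j,Q_j)$ with increasing spaces $E^{(j)}$, and vectors $v_j$ with $Q_jv_j=\psi_j$. We choose the tolerances so that
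$$\|Q_{j+1}-Q_j\|\le2^{-j}\bigl(1+\max_{i\le j}\|v_i\|\bigr)^{-1}.$$
Then $Q_j$ converges in norm to a compact operator $Q_\infty$ with $0\le Q_\infty\le\frac12I$ and $Q_\infty|_N=0$. Since $\|Q_\infty v_j-\psi_j\|\le2^{1-j}$, the range of $Q_\infty$ is dense in $N^\perp$. Hence $\ker Q_\infty=N$.

By (3.2), $Q_\infty$ defines a problem $[B,p_1]$ with $B$ compact and $\ker B=N\cap H=Z-p_1$. For each $j$ we have $Q_\infty\sim_{E^{(j)}}Q_j$. So this problem has the same section on $E^{(j)}$ as the $j$th trial problem. By (P) and (3.4), there are $n_j\ge j$ and $y_j\in Y_j$ with $|x_{n_j}-y_j|<2/j$. □

*Proof of Theorem 3.1* (a) Apply Proposition 3.2 with $|\cdot|=\|\cdot\|$, and put
$$\Sigma=\{x\in H:\sup_kk\operatorname{dist}(x,H_k)<\infty\}.\tag{3.6}$$
This linear subspace is the union of the compact sets
$$\{x:\|x\|\le r,\ \operatorname{dist}(x,H_k)\le r/k\ \ \forall k\},\qquad r=1,2,\dots.$$
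Let $p\in C\setminus\Sigma$. Then (3.1) holds with $d=1$ and $p_1=p$. If $\omega_M(p)=0$, any compact injective $B$ with $0\le B\le I$ will do. Otherwise, take $0<r_j<\omega_M(p)$ with $r_j\to\omega_M(p)$, and apply the proposition to $Y_j=\{y\in M:\|y-p\|>r_j\}$.

(b) Choose increasing nonempty compact sets $K_i\subset\overline M$ whose union is dense in $\overline M$ and contains $\Sigma\cap\overline M$. Put $r_i=i+\max_{x\in K_i}\|x\|$, and let $\{y_j\}$ be dense in $C$.

The algorithm works in rounds. In round $n$, it examines a finite $(n^2i)^{-1}$-net in $K_i$ for $i=1,2,\dots$ in turn. It stops at the first index $i=i_n$ for which some net point $x$ satisfies
$$G(x,y_j)\ge-1/n\quad\text{for all }j\le n\text{ with }\|y_j\|<r_i,\tag{3.7}$$
and outputs that point. Each test can be made from one section. Each round ends, because all points of $C$ close enough to $p$ satisfy (3.7) for every $i$, and the nets come arbitrarily close to $p$. During a round the algorithm repeats its last output. It therefore suffices to study the outputs $x_n$ of the rounds.

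Suppose that $i_n=i$ along a subsequence. A cluster point $x\in K_i$ of that subsequence satisfies $G(x,y)\ge0$ for all $y\in C$ with $\|y\|<r_i$. Since $\|x\|<r_i$, (H1) and (H3) extend this to all $y\in C$. Thus $x=p$ by Lemma 2.3.

If $p\in K_i$ for some $i$, then by (H4) the net point of $K_i$ nearest to $p$ satisfies (3.7) for large $n$. So $i_n\le i$ eventually, and the preceding paragraph gives $x_n\to p$. This covers the case $p\in\Sigma$.

If $p\notin\bigcup_iK_i$, the same paragraph shows that $i_n\to\infty$. Hence, for every $j$,
$$\liminf_nG(x_n,y_j)\ge0,\qquad\limsup_nG(y_j,x_n)\le0.\tag{3.8}$$
Consider a subsequence on which $\|x_n-p\|\ge r>0$, and put $x_n'=p+r(x_n-p)/\|x_n-p\|$. By convexity and Lemma 2.3, $G(y_j,x_n')\le\max\{0,G(y_j,x_n)\}$. So every weak cluster point $w$ of $\{x'_n\}$ satisfies $G(y_j,w)\le0$ for all $j$. By continuity and Lemma 2.3, $w=p$. The directions $(x_n-p)/\|x_n-p\|$ thus tend weakly to zero along the subsequence. It follows that
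$$\limsup\|x_n-p\|\le\omega_{\overline M}(p)=\omega_M(p).$$

For a well-posed quadratic problem, $G(x,y)\le-\varepsilon\|x-p\|^2+\|x-p\|\|y-p\|$. Then (3.8) gives $\limsup\|x_n-p\|\le\|y_j-p\|/\varepsilon$ for every $j$, and so $x_n\to p$.

(c) Necessity follows from (a) and sufficiency from (b). □

For targets in a $\sigma$-compact set, a discretization of (1.2) can replace the search in (b), and uniqueness is no longer needed.

**Theorem 3.3** *Let $C_0\subset C_1\subset\cdots$ be closed convex finite-dimensional subsets of $C$ with dense union, and let $x_0\in C_0$. Given a problem, put $w_n=\alpha_nu_n+(1-\alpha_n)x_n$, and define $z_n\in C_n$ and $x_{n+1}$ by*
$$\begin{cases}F(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-w_n\rangle\ge0,\quad\forall y\in C_n,\\ x_{n+1}=P_{C_n}\bigl(\beta_nx_n+(1-\beta_n)(\gamma z_n+(1-\gamma)Sz_n)\bigr).\end{cases}\tag{3.9}$$
*Assume that*

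(r1) *$u_n\to u$;*

(r2) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(r3) *$\{\beta_n\}$ and $\{\lambda_n\}$ lie in compact subsets of $(0,1)$ and $(0,2)$, respectively, and $\gamma\in[\kappa,1)$;*

(r4) *$\operatorname{dist}(P_\Omega u,C_n)=o(\alpha_n)$.*

*Then* (3.9) *is a discrete algorithm and $x_n\to P_\Omega u$ strongly. For any $\sigma$-compact set $\Sigma$, the sets $C_n$ can be fixed in advance so that* (r4) *holds for all problems with $P_\Omega u\in\Sigma$.*

*Proof* The iteration is well defined by Lemma 2.1. Step $n$ uses only the section on $E=\operatorname{span}C_n$, because $P_{C_n}=P_{C_n}P_E$. Put
$$p=P_\Omega u,\quad p_n=P_{C_n}p,\quad\tau_n=\|p-p_n\|,\quad d_n=\|x_n-p\|,\quad s_n=\|z_n-x_n\|.$$

The function $h_n(z)=F(p_n,z)+\langle Ap,z-p_n\rangle$ is convex on $C$ and vanishes at $p_n$. By (1.1) and (H4), there is $L$, independent of $n$, with $h_n(z)\ge-L\tau_n$ for $\|z-p_n\|\le1$. Convexity then gives $h_n(z)\ge-L\tau_n(1+\|z-p_n\|)$ on $C$. Taking $y=p_n$ in (3.9) and using (H2), we get
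$$\langle z_n-w_n,z_n-p_n\rangle\le-\lambda_nh_n(z_n)+\lambda_n\langle Ax_n-Ap,p_n-z_n\rangle.$$
Also,
$$\langle Ax_n-Ap,p-z_n\rangle\le-\|Ax_n-Ap\|^2+s_n\|Ax_n-Ap\|\le s_n^2/4.$$
Replacing $p_n$ by $p$, we obtain a constant $K$ such that
$$2\langle z_n-w_n,z_n-p\rangle\le\tfrac12\lambda_ns_n^2+K\tau_n(1+d_n+s_n).$$
The left-hand side equals
$$s_n^2+\|z_n-p\|^2-d_n^2+2\alpha_n\bigl(d_n^2-\langle u_n-p,x_n-p\rangle+\langle x_n-u_n,z_n-x_n\rangle\bigr).$$
Since $\sup\lambda_n<2$, Young's inequality absorbs the terms that are linear in $s_n$. By (r1), (r2) and (r4), there are $c_1>0$ and $0\le\varepsilon_n\to0$ with
$$\|z_n-p\|^2\le(1-2\alpha_n)d_n^2-c_1s_n^2+2\alpha_n\langle u-p,x_n-p\rangle+\alpha_n\varepsilon_n(1+d_n^2).\tag{3.10}$$

If $x=P_{C_n}v$, then $\langle v-x,x-p_n\rangle\ge0$, and therefore
$$\|v-p\|^2\ge\|x-p\|^2+\|v-x\|^2+2\langle v-x,p_n-p\rangle\ge\|x-p\|^2-\tau_n^2.$$
With the nonexpansive mapping $T=\gamma I+(1-\gamma)S$, it follows that
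$$d_{n+1}^2\le\beta_nd_n^2+(1-\beta_n)\|z_n-p\|^2-\beta_n(1-\beta_n)\|x_n-Tz_n\|^2+\tau_n^2.$$
Put $t_n=(1-\beta_n)\alpha_n$. By (3.10), there is $c_2>0$ such that, for large $n$,
$$d_{n+1}^2\le(1-t_n)d_n^2+t_n\delta_n,$$
$$\delta_n=2\langle u-p,x_n-p\rangle+\varepsilon_n+\frac{\tau_n^2}{t_n}-\frac{c_2}{t_n}\bigl(s_n^2+\|x_n-Tz_n\|^2\bigr).$$
As $2\langle u-p,x_n-p\rangle\le\frac12d_n^2+2\|u-p\|^2$, the sequence $\{x_n\}$ is bounded.

Suppose that $\delta_n\ge\delta>0$ along a subsequence. We may assume that $x_n\rightharpoonup w$ along it. Since $t_n\to0$, both $s_n$ and $\|x_n-Tz_n\|$ tend to zero along this subsequence. So do $z_n-Sz_n$, $Az_n-Ax_n$ and $z_n-w_n$. For $y\in\bigcup_mC_m$, (3.9) now gives $G(y,z_n)\le-G(z_n,y)\le o(1)$, and hence $G(y,w)\le0$. By density and Lemma 2.3, $w\in\Omega$. Then $\langle u-p,w-p\rangle\le0$, which contradicts $\delta_n\ge\delta$. Thus $\limsup\delta_n\le0$, and Lemma 2.2 gives $x_n\to p$.

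For the last assertion, write $C\cap\Sigma$ as an increasing union of compact sets $K_n$. Let $C_0=\{x_0\}$. Take for $C_n$ the convex hull of $C_{n-1}$, a finite $\alpha_n^2$-net in $K_n$, and the $n$th term of a dense sequence in $C$. □

We next allow random tests, such as Gaussian sketches. Let $C=H$, $F=0$ and $S=I$. A *randomized algorithm* draws a seed and adaptively requests exact values $\langle Ax,x'\rangle$ for arbitrary $x,x'\in H$. It issues each output after an almost surely finite number of requests. Its rules are measurable functions of the seed and the previous answers.

**Theorem 3.4** *No randomized algorithm satisfies $\|x_n-p\|\to0$ in probability for every affine, $1$-inverse-strongly monotone operator $A:H\to H$ with a unique zero $p$.*

*Proof* Suppose that one does. Identify $H$ with the Hilbert sum of countably many copies of $\mathbb R\oplus\ell^2$, and put $c_i=2^{-i}$. For $\theta=(r_i,w_i)_{i\ge1}$ and $x=(t_i,v_i)_{i\ge1}$ in $H$, define
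$$(A_\theta x)_i=\bigl(c_it_i+\langle w_i,v_i\rangle-r_i,\ c_iv_i-t_iw_i\bigr).$$
Each value $\langle A_\theta x,x'\rangle$ is a continuous affine function of $\theta$. On block $i$, the linear part of $A_\theta$ is $c_iI$ plus a skew operator of norm $\|w_i\|$. Hence $A_\theta$ is $1$-inverse-strongly monotone if $\|w_i\|^2\le c_i/2$ for all $i$. Each block has exactly one zero $p_i$, and
$$\|p_i\|=|r_i|\,(c_i^2+\|w_i\|^2)^{-1/2}.\tag{3.11}$$

Choose a centered Gaussian vector $g$ in $H$, with injective covariance, such that the event $\mathcal E=\{\|g_i\|\le c_i^2\ \forall i\}$ has probability at least $0.9$. We shall choose indices $2\le i_1<i_2<\cdots$ and $l_1,l_2,\dots$. Starting from $h_0=0$, define shifts in $H$ as follows:

- $h_{2k-1}$ is $h_{2k-2}$ with $(2k+3)c_{i_k}$ added to the entry $r_{i_k}$;
- $h_{2k}$ is $h_{2k-1}$ with $\frac14\sqrt{c_{i_k}}\,e_{l_k}$ added to the entry $w_{i_k}$, where $\{e_l\}$ is the standard basis of $\ell^2$.

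For any choice of indices, $h_m$ converges in norm to some $h_\infty$.

Let $\theta=g+h_m$ with $m\le\infty$, and suppose that $\mathcal E$ occurs. Then $\|w_i\|\le\frac14\sqrt{c_i}+c_i^2\le\sqrt{c_i/2}$ for all $i$. By (3.11), $\|p_i\|\le c_i$ on every unshifted block. Block $i_k$ has $\|p_{i_k}\|\ge k+1$ after its first shift, and $\|p_{i_k}\|\le8(2k+4)\sqrt{c_{i_k}}$ after its second. So $\sum\|p_i\|^2<\infty$, and the algorithm converges in probability on $A_\theta$.

We now choose the indices inductively. Suppose that $h_{2k-1}$ is fixed. On $\mathcal E$, the zero for $\theta=g+h_{2k-1}$ has norm at least $k+1$. By dominated convergence, there are $n_k\ge k$ and $N_k$ for which the event
$$\mathcal B_k=\{x_{n_k}\text{ is issued within }N_k\text{ requests and }\|x_{n_k}\|>k\}$$
has probability greater than $0.8$. This event depends only on the seed and the first $N_k$ answers.

Each later increment of the shift tends weakly to zero as its new index, $l_k$ or $i_{k+1}$ and so on, tends to infinity. By Lemma 2.5, we can choose that index so that the finitely many events already defined keep probability greater than $0.8$.

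A last application of Lemma 2.5 shows that, for $\theta=g+h_\infty$, every $\mathcal B_k$ has probability at least $0.8$. But convergence on $\mathcal E$ gives $\limsup_k\mathbb P(\mathcal B_k)\le0.1$, a contradiction. □

**Corollary 3.5** *Let $C=H$, and suppose that a discrete algorithm converges strongly to the solution of every well-posed quadratic problem. Then there is a $\sigma$-compact linear subspace $\Sigma$ such that:*

(i) *every $p\notin\Sigma$ is the unique solution of a quadratic problem on which the outputs of the algorithm are unbounded;*

(ii) *under* (r1)-(r3), *iteration* (3.9) *with suitable sets $C_n$ fixed in advance converges strongly to $P_\Omega u$ on every problem with $P_\Omega u\in\Sigma$.*

*Proof* We have $\omega_H(p)=\infty$ for all $p$. Apply Theorems 3.1(a) and 3.3. □

**Corollary 3.6** *The following statements are equivalent.*

(i) *Every closed bounded subset of $C$ is compact.*

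(ii) *Some discrete algorithm converges strongly to the minimum norm solution of every problem.*

(iii) *Some discrete algorithm converges strongly to $p$ on every quadratic problem $[B,p]$ with $B$ injective.*

(iv) *Some discrete algorithm converges weakly to a solution of every quadratic problem.*

*Proof* If (i) holds, then $C$ is $\sigma$-compact, and Theorem 3.3 with $u_n=0$ gives (ii). Clearly (ii) implies (iii) and (iv).

Suppose that (i) fails. Then there are $a\in C$, $r>0$ and $h_i\rightharpoonup0$ with $a+h_i\in C$ and $\|h_i\|\ge r$. Put $C'=(a+C)/2$. For $p\in C'$ and $0\le t\le1/2$ we have $p+th_i\in C$. Thus, with $Y(p,\rho)=\{y\in C:\|y-p\|\le\rho\}$,
$$\omega_{Y(p,\rho)}(p)>0\quad\text{for all }p\in C',\ \rho>0.\tag{3.12}$$

Given any finite-dimensional subspaces $H_k$, we show that some pair $(p_1,p_2)\in C'\times C'$ satisfies (3.1). By Baire's theorem, it suffices to prove that, for each integer $s$, the open set of pairs with $\sup_kkm_k>s$ is dense in $C'\times C'$. Take $q_1,q_2\in C'$, $t\in(0,1)$ and $k>3s/(tr)$, and put
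$$p_1=(1-t)q_1+t(a+h_i/2),\qquad p_2=(1-t)q_2+t(a+h_{i'}/2).$$
Let $i,i'\to\infty$ in such a way that $\langle h_i,h_{i'}\rangle\to0$. The Gram matrix of $(I-P_{H_k})p_1$ and $(I-P_{H_k})p_2$ is then a fixed positive semidefinite matrix plus
$$\tfrac14t^2\operatorname{diag}(\|h_i\|^2,\|h_{i'}\|^2)+o(1).$$
Its least eigenvalue is $m_k^2$. So $m_k\ge tr/3$, and hence $km_k>s$, for suitable $i,i'$. Letting $t\downarrow0$ proves density.

If (iii) held, take the spaces $H_k$ in (3.6) for that algorithm, and a pair as above. Then $p_1\notin\Sigma$, and $\omega_C(p_1)>0$ by (3.12). This contradicts Theorem 3.1(a).

If (iv) held, apply Proposition 3.2 with $|x|^2=\sum_{i\ge1}2^{-i}\langle x,e_i\rangle^2$, where $\{e_i\}$ is an orthonormal basis of $H$. Weak convergence implies convergence in this norm. Take a pair as above, and let $Y_j=Y(p_1,1/j)$ for odd $j$ and $Y_j=Y(p_2,1/j)$ for even $j$. We obtain a quadratic problem on which the distinct points $p_1$ and $p_2$ are both $|\cdot|$-cluster points of the outputs. So the outputs do not converge weakly, a contradiction. □

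**Remark 3.7** With exact evaluations, Mann-type iterations converge weakly [4] and (1.2) converges strongly, on every $C$. By Corollary 3.6, neither guarantee can be obtained deterministically from sections unless $C$ is boundedly compact. The lower bounds do not apply if further information is available. For instance, the number $\|Ax\|$ determines the truncation error through $\|(I-P_E)Ax\|^2=\|Ax\|^2-\|P_EAx\|^2$. Our results show that some information beyond sections is indispensable.
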